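# An Exact Differentiable Penalty Function and a Trust-Region Newton Method with Local Quadratic Convergence under Second-Order Sufficiency Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zavala and Anitescu proved that a matrix-free trust-region Newton method, applied to an exact differentiable penalty function, converges superlinearly under linear independence, strict complementarity, and second-order sufficiency. For problems with locally Lipschitz second derivatives, we remove the first two assumptions and make the rate quadratic. This requires a modified method and a different penalty function, which has one parameter and is minimized subject to simple bounds. If the parameter is large enough, the method converges Q-quadratically from all points close enough to a primal-dual solution that satisfies the second-order sufficient condition. From remote starting points the parameter is adjusted automatically. It settles if the primal iterates are bounded and their limit points are feasible and satisfy the relaxed constant rank condition. The whole sequence then converges Q-quadratically if one primal-dual limit point satisfies the local error bound for the optimality system, which allows nonisolated primal and dual solutions. The method uses no factorizations, third derivatives, or exact subproblem solutions.

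**Key words.** nonlinear programming, exact differentiable penalty, trust-region, Newton, degeneracy, error bound

**AMS subject classifications.** 49M15, 90C06, 90C30, 90C55

## 1. Problem Definition and Previous Work

We study the nonlinear program (NLP)

$$\min_x\ f(x)\quad\text{s.t.}\quad h(x)=0\ \ (\lambda),\qquad x\ge 0\ \ (\nu), \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$, and $\lambda,\nu$ are the multipliers. Motivated by model predictive control, Zavala and Anitescu [31] sought an algorithm with four features:

i) superlinear primal-dual convergence;

ii) steps computed from matrix-vector products, even in the presence of negative curvature;

iii) cheap minor iterations that improve a primal-dual merit function near a solution;

iv) rapid changes of the active set, and warm starts.

They applied the trust-region method of Lin and Moré [20] to Bertsekas' bound-constrained version [3] of the exact differentiable penalty function (EDPF) of Di Pillo and Grippo [4]. Their main result [31, Theorem 5.3] gives superlinear convergence for $C^3$ data under the linear independence constraint qualification (LICQ), strict complementarity (SC), and the second-order sufficient condition (SOSC). It assumes that the iterates converge and that two penalty parameters have been chosen correctly, and its proof uses exact solutions of the reduced Newton systems. Automatic parameter adjustment and a one-parameter function are left there as future work.

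Other smooth exact penalties for problems with inequalities also rest on nondegeneracy. The exact augmented Lagrangian of [6], the truncated Newton method built on it [5], and the Fletcher-type function of [8] use LICQ. The penalty of [30] allows redundant equations, but its rank assumption forces the bound multiplier to be unique. The closest work for degenerate problems is that of Izmailov, Solodov, and Uskov [19]. They use the function of [4] to globalize stabilized sequential quadratic programming (SQP) for equality constraints.

Fast local convergence without constraint qualifications is known for methods with more expensive steps. Stabilized SQP [27, 15] converges quadratically under SOSC alone [10], and a corrected version also has a primal quadratic rate [29]. Each step requires a suitable stationary point of a possibly nonconvex quadratic program. Globalizations use augmented Lagrangian or two-phase frameworks [13, 18, 28]. The LP-Newton and constrained Levenberg–Marquardt methods solve a linear or convex quadratic program at each step. They converge quadratically to nonisolated solutions if every complementarity branch satisfies its own error bound [11]. For unconstrained problems, Rebjock and Boumal [23] showed that a trust-region method with truncated conjugate gradients attains any order below two at nonisolated minimizers satisfying an error bound.

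We extend the approach of [31] to degenerate problems. For data with locally Lipschitz second derivatives, our contributions are as follows.

1. We give a one-parameter EDPF that is locally exact, for large parameters, under SOSC alone (Corollary 4.4 and Theorem 4.5). The function used in [31] does not have this property.
2. We prove local Q-quadratic convergence of a matrix-free trust-region method under SOSC alone, for a large enough parameter (Theorem 5.3(ii)).
3. We adjust the parameter automatically. It changes finitely often if the primal iterates are bounded and their limit points are feasible and satisfy the relaxed constant rank condition. Theorem 5.1 gives further sufficient conditions, some involving no constraint qualification.
4. If the primal iterates and the parameter stay bounded, and one limit point satisfies the error bound for the Karush–Kuhn–Tucker (KKT) system, then the whole sequence converges Q-quadratically. Accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ minor iterations in total (Theorem 5.3(i)). No error bound on individual branches is needed.

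To our knowledge, items 2 and 4 are new for matrix-free methods that minimize a single smooth merit function for (1.1).

Section 2 fixes notation and Section 3 introduces the EDPF. Section 4 proves exactness. Section 5 contains the algorithm and its analysis, Section 6 discusses cost, and Section 7 gives two examples. Section 8 concludes.

## 2. Basic Properties and Notation

Throughout the paper we assume:

- **A1.** The functions $f$ and $h$ have locally Lipschitz second derivatives.

Let $\mathcal L(x,\lambda)=f(x)+\lambda^Th(x)$, let $A=A(x)\in\mathbb R^{m\times n}$ be the Jacobian of $h$, and let $H=\nabla_{xx}\mathcal L(x,\lambda)$. Write $w=(x,\lambda,\nu)$ and $\Omega=\{w: x\ge0,\ \nu\ge0\}$, and define

$$r(w)=\nabla_x\mathcal L(x,\lambda)-\nu,\qquad e(w)=\|h(x)\|+\|r(w)\|+\|\min(x,\nu)\|.$$

The set of KKT points is $S=\{w\in\Omega:e(w)=0\}$, and $\Lambda(x)=\{(\lambda,\nu):(x,\lambda,\nu)\in S\}$. We also use the feasibility problem

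$$\min_x\ \|h(x)\|^2\quad\text{s.t.}\quad x\ge0. \tag{2.1}$$

Norms are Euclidean unless marked otherwise. The letters $C$ and $c$ denote positive constants that may change from line to line.

Given a feasible point $x^*$, put $d=x-x^*$, $\mathcal A=\{i:x_i^*=0\}$, and $\mathcal I=\mathcal A^c$. An index set used as a subscript selects components or columns. We use three conditions on the constraints.

- The *relaxed constant rank* condition (RCRCQ) [22] holds at $x^*$ if, for every $\mathcal J\subset\mathcal A$, the rank of $A_{\mathcal J^c}(x)$ is constant near $x^*$.
- The *Mangasarian–Fromovitz* condition (MFCQ) holds at $x^*$ if $0\le A(x^*)^Ty\perp x^*$ implies $y=0$.
- The constraints are *tame* at $x^*$ if $h$ is real analytic near $x^*$, or if

$$\operatorname{dist}\big(x,\{x'\ge0:h(x')=0\}\big)\le C\|h(x)\|\quad\text{for all } x\ge0\text{ near }x^*. \tag{2.2}$$

LICQ implies RCRCQ and MFCQ, and affine constraints always satisfy RCRCQ.

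At a point $w^*\in S$, with $A^*=A(x^*)$ and $H^*=\nabla_{xx}\mathcal L(x^*,\lambda^*)$, we use two more conditions.

- SOSC holds if $v^TH^*v>0$ for all $v\ne0$ with $A^*v=0$, $v_{\mathcal A}\ge0$, and $\nu^{*T}v=0$.
- The *error bound* (EB) holds if $\operatorname{dist}(w,S)\le Ce(w)$ for all $w\in\Omega$ near $w^*$.

We call $x^*$ *regular* if it is feasible and satisfies either RCRCQ, or MFCQ together with SOSC for every multiplier in $\Lambda(x^*)$.

We rely on four known facts.

**F1** ([17]; see also [29, Section 2.1]). SOSC implies EB, in the stronger form

$$\|x-x^*\|+\operatorname{dist}\big((\lambda,\nu),\Lambda(x^*)\big)\le Ce(w)\quad\text{for } w\text{ near }w^*. \tag{2.3}$$

**F2** ([16]). The distance from a point to a nonempty polyhedron $\{v:Bv\le g\}$ is at most a constant times the violation of its constraints. The constant depends only on $B$.

**F3.** MFCQ implies (2.2) [24]. It also has the following consequence, obtained by normalizing. If $x^k\to x^*$, $\sigma^k\ge0$, $\sigma^k_{\mathcal I}\to0$, and $A(x^k)^T\lambda^k-\sigma^k$ is bounded, then $(\lambda^k,\sigma^k)$ is bounded.

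**F4** ([7]). Call a set or function *definable* if it is given by a first-order formula in polynomials and analytic functions restricted to compact boxes. Every point in the closure of a definable set is the limit of a definable curve in that set. A definable function on $(0,t_0)$ is $C^1$, monotone, and of constant sign on some interval $(0,t_1)$, and its derivative is definable.

Apart from F1, SOSC enters through the following observation.

**PROPERTY 1.** *Let SOSC hold at $w^*$ and let $c>0$. There are no sequences $x\to x^*$, with $x\ge0$ and $d\ne0$, and $(\bar\lambda,\bar\nu)\to(\lambda^*,\nu^*)$ in $\Lambda(x^*)$, along which*

$$h(x)=o(\|d\|),\qquad c\,\bar\nu^Td+d^TH^*d\le o(\|d\|^2).$$

*Proof:* We have $\bar\nu^Td=\bar\nu^Tx\ge0$, so $\bar\nu^Td=O(\|d\|^2)$. A limit point $v$ of $d/\|d\|$ therefore satisfies $A^*v=0$, $v_{\mathcal A}\ge0$, $\nu^{*T}v=0$, and $v^TH^*v\le0$. This contradicts SOSC. □

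## 3. Exact Differentiable Penalty Formulation

The function minimized in [31] over $x\ge0$ is

$$\mathcal L+\tfrac\alpha2\|h\|^2+2\beta\,\nabla_x\mathcal L^T\operatorname{diag}(x)\nabla_x\mathcal L. \tag{3.1}$$

It is not exact under SOSC alone. Consider the strongly convex problem

$$\min\ \tfrac12(x_1^2+x_2^2)\quad\text{s.t.}\quad x_1-x_2=0,\quad x\ge0.$$

Its only KKT point is $w^*=0$, where SOSC, MFCQ, and RCRCQ hold. At $x=(t,0)$ and $\lambda=-(1+\alpha)t$, the function (3.1) equals $-\frac12(1+\alpha)t^2+2\beta\alpha^2t^3$. Hence the solution is not a local minimizer of (3.1) for any $\alpha,\beta>0$.

The cause is that the last term of (3.1) is only cubic at a weakly active bound. We therefore keep $\nu$ as a variable and define, for $\rho\ge1$,

$$P_\rho(w)=\mathcal L(x,\lambda)+\frac{\rho^2}{2}\|h(x)\|^2+\frac1\rho\Big(\frac12\|r(w)\|^2+x^T\nu\Big). \tag{3.2}$$

The EDPF problem is

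$$\min_w\ P_\rho(w)\quad\text{s.t.}\quad w\in\Omega_\rho:=\{w\in\Omega:\|\lambda\|_\infty\le\rho^{1/4}\}. \tag{3.3}$$

The growing box keeps $\lambda$ bounded for each fixed $\rho$.

Penalizing the gradient of the Lagrangian is the idea of [4]. Bound-constrained merit functions built from a residual and a complementarity product appear in [1]. Minimizing the bracket in (3.2) over $\nu\ge0$ gives Fukushima's regularized gap function [12] for the map $\nabla_x\mathcal L(\cdot,\lambda)$.

## 4. Properties of the Penalty Formulation

We write $P=P_\rho$. By A1 its gradient is locally Lipschitz, and

$$\nabla_xP=(1+\rho^{-1})\nu+r+\rho^{-1}Hr+\rho^2A^Th,\qquad \nabla_\lambda P=h+\rho^{-1}Ar,\qquad \nabla_\nu P=\rho^{-1}(x-r). \tag{4.1}$$

Let Proj be the projection onto $\Omega_\rho$. Stationarity for (3.3) is measured by

$$\pi_\rho(w)=\|w-\operatorname{Proj}(w-\nabla P(w))\|.$$

**PROPERTY 2.** *If $w\in S$, then $P(w)=f(x)$ and $\nabla P(w)^T(w'-w)\ge0$ for all $w'\in\Omega$. For fixed $\rho$, we have $\pi_\rho\le Ce$ on bounded subsets of $\Omega_\rho$.*

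*Proof:* On bounded sets, (4.1) gives $\nabla P=((1+\rho^{-1})\nu,\,0,\,\rho^{-1}x)+O(e)$. The first claim follows by setting $e=0$. For the second, the $x$- and $\nu$-components of $w-\operatorname{Proj}(w-\nabla P)$ are $\min(x,\nabla_xP)$ and $\min(\nu,\nabla_\nu P)$, and the $\lambda$-component has norm at most $\|\nabla_\lambda P\|$. □

The converse estimate is the *exactness inequality*

$$\min\{1,e(w)\}\le\rho^4\pi_\rho(w). \tag{4.2}$$

Wherever it holds, stationary points of (3.3) are KKT points. We call a sequence $(\rho_k,w^k)$ *spurious with limit* $x^*$ if $\rho_k\to\infty$, $w^k\in\Omega_{\rho_k}$, $x^k\to x^*$, and (4.2) fails for every $k$.

To exclude such sequences we multiply $\nabla_xP$ by suitable vectors. We call $p$ *radial* at $x$ if $p_{\mathcal A}\ge x_{\mathcal A}/2$ and $p_i=0$ whenever $x_i=0$.

**LEMMA 4.1.** *Let $x^*$ be feasible. The following statements hold for all $x\ge0$ close enough to $x^*$, with constants independent of $x$.*

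*(a) Define $p_i=(A^Th)_i$ for $i\in\mathcal I$, $p_i=\max\{0,(A^Th)_i\}$ for $i\in\mathcal A$ with $x_i>0$, and $p_i=0$ otherwise. Under RCRCQ, $\|p\|\ge c\|h\|$.*

*(b) There is a radial $p$ with $\|p-d\|\le C(\|h\|+\|d\|^2)$ and $h^TAp\ge\|h\|^2-C\|h\|\|d\|^3$.*

*(c) If $h$ is analytic near $x^*$ and $\epsilon>0$, there is a radial $p$ with $\|p-d\|\le\epsilon\|d\|$ and $h^TAp\ge\frac12\|h\|^2$. Here the neighborhood depends on $\epsilon$.*

*Proof:* (a) Otherwise there is a sequence $x\to x^*$ with $h\ne0$ and $p=o(\|h\|)$. We may assume that $h/\|h\|\to y$ and that $\mathcal J=\{i:x_i=0\}$ is constant. Then $v=A(x^*)^Ty$ satisfies $v_{\mathcal I}=0$ and $v_{\mathcal A\setminus\mathcal J}\le0$.

Let $\mathcal N\subset\mathcal A$ be the support of $v$. By RCRCQ, the map $G(x)=(h(x),x_{\mathcal N})$ has constant rank near $x^*$. By the constant rank theorem, its local image is a $C^1$ manifold through $0$. The tangent space there is the range of $G'(x^*)$, which is orthogonal to $(y,-v_{\mathcal N})$. Hence

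$$y^Th-v_{\mathcal N}^Tx_{\mathcal N}=o(\|h\|+\|x_{\mathcal N}\|).$$

For each $i\in\mathcal N$, either $x_i=0$ or $v_i<0$. So the left side is at least $(1-o(1))\|h\|+c\|x_{\mathcal N}\|$, a contradiction.

(b) The polyhedron $\{v:A(x^*)v=0,\ 0\le v_{\mathcal A}\le x_{\mathcal A}\}$ contains $0$. By F2 it contains a point $v$ with

$$\|d-v\|\le C\|A(x^*)d\|\le C(\|h\|+\|d\|^2).$$

The vector $p=2d-v$ is radial. The trapezoidal rule gives $(A+A(x^*))d=2h+O(\|d\|^3)$, so

$$Ap=(A+A(x^*))d+(A-A(x^*))(d-v)=2h+O(\|d\|^3+\|d\|\|h\|).$$

Multiplying by $h$ proves the claim.

(c) In a small box around $x^*$, the points $x\ge0$ that admit no such $p$ form a definable set, which does not contain $x^*$. Suppose that $x^*$ lies in its closure. By F4 the set contains a definable $C^1$ curve $x(t)$, which we parametrize so that $\|x(t)-x^*\|=t$.

Each component of $\dot x(t)$ is monotone near $0$ and so has a limit. By l'Hôpital's rule this is also the limit of the same component of $d/t$, and hence it is finite. Thus $p=t\dot x(t)$ satisfies $p=d+o(t)$.

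Any definable function $\varphi$ with $0\le\varphi(t)\le Ct$ satisfies $t\varphi'\ge\varphi/2$ for small $t$. Otherwise $\varphi/\sqrt t$ would be strictly decreasing near $0$, although it is nonnegative and tends to $0$ as $t\downarrow0$. Applying this to $x_i(t)$ for $i\in\mathcal A$, and to $\|h(x(t))\|$, gives $p_{\mathcal A}\ge x_{\mathcal A}/2$ and $h^TAp\ge\frac12\|h\|^2$. Finally, $x_i(t)=0$ implies $\dot x_i(t)=0$, because $x_i\ge0$. So $p$ has all the required properties, a contradiction. □

**LEMMA 4.2.** *Let $(\rho_k,w^k)$ be spurious, and put $\tilde w^k=\operatorname{Proj}(w^k-\nabla P(w^k))$. Then $\|\tilde w^k-w^k\|\le\rho_k^{-4}$ and $e(\tilde w^k)/e(w^k)\to1$.*

*Evaluate all quantities at $\tilde w^k$, drop the index, and write $b=\rho^{1/4}$. Then $\|\nu\|+\|H\|+e=O(b)$, and there are vectors $z$ and $\sigma$ such that*

$$z\le x,\qquad \nu^T(x-z)=0,\qquad z=r+O(e/\rho), \tag{4.3a}$$

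$$\nabla_xP=\sigma+O(e/\rho^2),\qquad 0\le\sigma\perp x, \tag{4.3b}$$

$$(Az)^T(\lambda-\lambda')\le\big(\rho\|h\|+O(e/\rho)\big)\|\lambda-\lambda'\|\quad\text{whenever }\|\lambda'\|_\infty\le b, \tag{4.3c}$$

$$e=O(\|h\|+\|z\|). \tag{4.3d}$$

*Proof:* At $w^k$ we have $\min\{\nu_i,(x_i-r_i)/\rho\}\le\rho^{-4}$. Hence $\nu_i\le1+|(\nabla_x\mathcal L)_i|=O(b)$. On a region where $x$ is bounded and $(\lambda,\nu)=O(b)$, the maps $\nabla P$ and $e$ have Lipschitz constants $O(\rho^2)$ and $O(b)$, respectively. Since $\|\tilde w^k-w^k\|<\rho^{-4}\min\{1,e(w^k)\}$, the claims preceding (4.3) follow.

The vector $\zeta=w^k-\nabla P(w^k)-\tilde w^k$ is normal to $\Omega_\rho$ at $\tilde w^k$, and $\nabla P(\tilde w^k)+\zeta=O(e/\rho^2)$. Put $\sigma=-\zeta_x$ and $z=x+\rho\zeta_\nu$. The $\nu$-, $x$-, and $\lambda$-components of (4.1) then give (4.3a), (4.3b), and (4.3c).

If $\nu_i>0$, then $z_i=x_i$. Thus $\|\min(x,\nu)\|\le\|z\|$ and $e\le\|h\|+2\|z\|+O(e/\rho)$, which gives (4.3d). □

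**THEOREM 4.3.** *Let $(\rho_k,w^k)$ be spurious with limit $x^*$. Then $x^*$ is stationary for (2.1). If $x^*$ is feasible, the following statements hold.*

*(a) $x^*$ is an approximate KKT point: there are $\tilde x^k\to x^*$, $\lambda_+^k$, and $\sigma^k$ with $0\le\tilde x^k\perp\sigma^k\ge0$ and $\nabla_x\mathcal L(\tilde x^k,\lambda_+^k)-\sigma^k\to0$.*

*(b) RCRCQ fails at $x^*$.*

*(c) Suppose that MFCQ holds at $x^*$. Alternatively, suppose that the constraints are tame at $x^*$, $\Lambda(x^*)\neq\emptyset$, and $\{\lambda^k\}$ is bounded. Then $\{w^k\}$ is bounded and $e(w^k)\to0$.*

*(d) If the constraints are tame at $x^*$, or if $\rho_k\|x^k-x^*\|^2\to0$, then $\{w^k\}$ does not converge to a KKT point that satisfies SOSC.*

*Proof:* By Lemma 4.2 it suffices to argue with $\tilde w^k$, and we use the notation of that lemma. In particular, $e>0$ for large $k$. Put $\lambda_+=\lambda+\rho^2h$ and $a=\rho^2\|h\|$. From (4.1) and (4.3b),

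$$\nabla f+A^T\lambda_+-\sigma=O(b^2/\rho)\to0. \tag{4.4}$$

Dividing by $\rho^2$ gives $A^Th-\sigma/\rho^2\to0$. Hence $0\le A(x^*)^Th(x^*)\perp x^*$, which is stationarity for (2.1). Relation (4.4) also proves (a).

*Step 1: an estimate under MFCQ or RCRCQ.* We first find a bounded sequence $\hat\lambda$ and vectors $\hat\sigma$ with

$$A^T\hat\lambda-\hat\sigma=A^T\lambda_+-\sigma,\qquad 0\le\hat\sigma\perp x. \tag{4.5}$$

The right side of this equation is bounded by (4.4). Under MFCQ, F3 lets us take $(\hat\lambda,\hat\sigma)=(\lambda_+,\sigma)$.

Under RCRCQ we use a Carathéodory argument, as in [2]. Choose a solution of (4.5) for which the support $\mathcal J\subset\mathcal A$ of $\hat\sigma$ is minimal. Then $A_{\mathcal J^c}^Ty=0$ implies $A^Ty=0$, since otherwise moving $\hat\lambda$ along $\pm y$ would shrink the support. We may therefore take $\hat\lambda$ to be the minimum-norm solution of the equations indexed by $\mathcal J^c$. By constant rank, the pseudoinverses of the finitely many matrices $A_{\mathcal J^c}(x)$ are bounded near $x^*$. So $\hat\lambda$ is bounded.

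Let $\theta=\min\{1,2a/b\}$ and $(\lambda',\sigma')=(1-\theta)(\lambda_+,\sigma)+\theta(\hat\lambda,\hat\sigma)$. Eventually $\|\hat\lambda\|_\infty\le b/2$. If $\theta<1$, then $\|\lambda'\|_\infty\le(1-\theta)b+a+\theta b/2=b$, and the bound $\|\lambda'\|_\infty\le b$ is immediate if $\theta=1$. Moreover, $\|\lambda-\lambda'\|\le a+\theta\|\lambda-\hat\lambda\|=O(a)$.

By (4.5), (4.1), and (4.3a,b),

$$A^T(\lambda-\lambda')+\sigma'=\sigma-\rho^2A^Th=(1+\rho^{-1})\nu+z+O(be/\rho).$$

We multiply by $z$ and use $z^T\sigma'\le x^T\sigma'=0$, $z^T\nu=x^T\nu\ge0$, and (4.3c). This gives

$$\|z\|^2=O\big((a^2+be^2)/\rho\big). \tag{4.6}$$

*Step 2: proof of (b).* Assume RCRCQ and take $p$ from Lemma 4.1(a). Then $p^T\sigma=0$, $p^TA^Th=\|p\|^2$, and $p_{\mathcal A}\ge0$. Multiplying (4.3b) by $p$ yields $\rho^2\|p\|=O(\|\nu_{\mathcal I}\|+e)$.

The components of $x_{\mathcal I}$ stay away from zero and $\nu=O(b)$, so $\|\nu_{\mathcal I}\|=O(b\|\min(x,\nu)\|)=O(be)$. Thus $a=O(be)$. It follows that $h=o(e)$ and, by (4.6), $z=o(e)$. This contradicts (4.3d).

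*Step 3: proof of (c).* Under MFCQ, $a=\|\lambda_+-\lambda\|=O(b)$. Then (4.6) gives $\|z\|^2=O(b^3/\rho)\to0$. Hence $e\to0$, and F3 shows that $w$ is bounded.

Now assume only that $\lambda$ is bounded. Then $\nu$ is bounded by (4.3a). Since $b\to\infty$, (4.3c) gives $\|Az\|\le\rho\|h\|+O(e/\rho)$. Take any bounded sequence $(\bar\lambda,\bar\nu)$ in $\Lambda(x^*)$, and put

$$D=\|\lambda-\bar\lambda\|+\|\nu-\bar\nu\|,\qquad \tau=\|d\|+\rho\|h\|.$$

We have $r=\bar\nu-\nu+A^T(\lambda-\bar\lambda)+O(\|d\|)$ and, by (4.3a),

$$z^T(\bar\nu-\nu)\le x^T(\bar\nu-\nu)=d^T(\bar\nu-\nu)-x^{*T}\nu\le\|d\|D.$$

Multiplying the expression for $r$ by $z$ therefore gives

$$\|z\|^2=O\big((\tau+e/\rho)(D+e)\big). \tag{4.7}$$

To finish (c) it is enough to show that $\rho\|h\|\to0$ for tame constraints. We have $\sigma=\rho^2A^Th+O(1)$. If $h$ is analytic, multiply this by the vector $p$ of Lemma 4.1(c) with $\epsilon=1$. We obtain $\rho^2\|h\|^2=O(\|p\|)\to0$.

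If (2.2) holds, let $x'$ be a feasible point nearest to $x$. Then $\sigma^T(x'-x)\ge0$ and $A(x'-x)=-h+O(\|h\|^2)$. Hence $\rho^2\|h\|^2=O(\|h\|)$, that is,

$$a=O(1)\quad\text{under (2.2)}. \tag{4.8}$$

*Step 4: proof of (d).* Suppose that $w\to w^*\in S$ and that SOSC holds there. Let $(\bar\lambda,\bar\nu)$ be the point of $\Lambda(x^*)$ nearest to $(\lambda,\nu)$. Then $D=O(e)$ by (2.3). From (4.3d) and (4.7) we get $e^2=O(\tau^2+\tau e+e^2/\rho)$, and so

$$e=O(\tau),\qquad D=O(\tau).$$

There are radial vectors $p$ with

$$p=d+o(\tau),\qquad \rho^2h^TAp\ge\tfrac12\rho^2\|h\|^2-o(\tau^2).$$

For analytic $h$, this follows from Lemma 4.1(c) with $\epsilon\to0$ slowly. In the other cases it follows from Lemma 4.1(b). Indeed, $\|h\|\le\tau/\rho$. Under (2.2), the term $\rho^2\|h\|\|d\|^3$ is $o(\tau^2)$ by (4.8). In general this term is at most $\rho\|d\|^2\tau^2$, which covers the remaining case.

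Since $p^T\sigma=0$, (4.3b) gives $p^T\nabla_xP=o(\tau^2)$. We estimate the terms of (4.1) using

$$\nu+r=\bar\nu+A^T(\lambda-\bar\lambda)+H^*d+o(\|d\|),\qquad Ap=h+o(\tau)=o(\tau),$$

$$p^T\bar\nu\ge\tfrac12\bar\nu^Td,\qquad p^T\nu\ge-\|p\|\|\nu_{\mathcal I}\|\ge-\|p\|e,\qquad p^THr=O(\tau^2).$$

The result is

$$\tfrac12\bar\nu^Td+d^TH^*d+\tfrac12\rho^2\|h\|^2\le o(\tau^2).$$

As $\bar\nu^Td\ge0$, it follows that $\rho\|h\|=O(\|d\|)$, and so $\tau=O(\|d\|)$. Also $d\ne0$, because $0<e=O(\tau)$. This contradicts Property 1. □

**COROLLARY 4.4.** *(a) No spurious sequence has a regular limit. Consequently, if $X$ is compact and every stationary point of (2.1) in $X$ is regular, then (4.2) holds for all large $\rho$ and all $w\in\Omega_\rho$ with $x\in X$.*

*(b) If SOSC holds at $w^*\in S$, there are $\bar\rho,\delta>0$ such that (4.2) holds whenever $\rho\ge\bar\rho$, $w\in\Omega_\rho$, and $\|w-w^*\|\le\delta/\sqrt\rho$. If the constraints are tame at $x^*$, the radius can be taken to be $\delta$.*

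*Proof:* Under RCRCQ, Theorem 4.3(b) excludes spurious sequences. Under MFCQ, Theorem 4.3(c) gives a subsequence converging to a KKT point, and Theorem 4.3(d) excludes this at a regular limit. The rest of (a) follows by compactness. If (b) failed for $\bar\rho=k$ and $\delta=1/k$ for every $k$, we would obtain a spurious sequence contradicting Theorem 4.3(d). □

We turn from stationary points to minimizers.

**THEOREM 4.5.** *SOSC holds at $w^*\in S$ if and only if there are $c,\delta,\bar\rho>0$ such that*

$$P_\rho(w)\ge f(x^*)+c\big(\|x-x^*\|^2+e(w)^2/\rho\big) \tag{4.9}$$

*for all $\rho\ge\bar\rho$ and all $w\in\Omega$ with $\|w-w^*\|\le\delta$.*

*Proof:* Suppose that SOSC holds and that (4.9) fails along sequences $c\to0$, $\rho\to\infty$, $w\to w^*$. Then $e>0$, by (2.3) and Property 2. With $(\bar\lambda,\bar\nu)$ the nearest multiplier,

$$\mathcal L(x,\lambda)=f(x^*)+\bar\nu^Td+\tfrac12d^TH^*d+o(\|d\|^2)+(\lambda-\bar\lambda)^Th.$$

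By (2.3), the last term is $O(e\|h\|)=o(\rho^2\|h\|^2+e^2/\rho)$. Since $x^T\nu\ge\|\min(x,\nu)\|^2$, the penalty terms in (3.2) sum to at least $\rho^2\|h\|^2/4+e^2/(6\rho)$ for $\rho\ge2$. Thus

$$\bar\nu^Td+\tfrac12d^TH^*d+\frac{\rho^2\|h\|^2}{8}+\frac{e^2}{12\rho}\le o(\|d\|^2).$$

This forces $d\ne0$ and $h=o(\|d\|)$, which contradicts Property 1.

Conversely, let $v$ be a direction as in the definition of SOSC. Insert $w=(x^*+tv,\lambda^*,\nu^*)$ into (4.9), divide by $t^2$, and let $t\downarrow0$. We get $\frac12v^TH^*v+\|H^*v\|^2/(2\rho)\ge c\|v\|^2$. Now let $\rho\to\infty$. □

Error bound analyses usually assume in addition that nearby stationary points have equal objective values [21]. Here this follows from EB.

**LEMMA 4.6.** *If EB holds at $w^*$, then $f(x)=f(x^*)$ for all $w\in S$ near $w^*$.*

*Proof:* Applying Property 2 with $\rho=1$ at two points $w,w'\in S$ near $w^*$ gives $|f(x)-f(x')|\le C\|w-w'\|^2$.

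Let $w\in S$ be near $w^*$. The supports of $x^*$ and $\nu^*$ lie in those of $x$ and $\nu$, so complementarity holds on the segment from $w$ to $w^*$. The map $(h,r)$ has a Lipschitz derivative and vanishes at both ends of this segment. Hence

$$e(w+\theta(w^*-w))\le C\theta\|w-w^*\|^2\quad\text{for }\theta\in(0,1).$$

By EB, for all such $w$ in a ball whose radius does not depend on $\theta$, there is $w'\in S$ with

$$\|w'-w^*\|\le(1-\theta/2)\|w-w^*\|,\qquad \|w'-w\|\le2\theta\|w-w^*\|.$$

Repeating this construction gives a sequence in $S$ that converges to $w^*$. Therefore $|f(x)-f(x^*)|\le C\theta^2\sum_{i\ge0}(1-\theta/2)^{2i}=O(\theta)$. Let $\theta\to0$. □

## 5. Trust-Region Newton

Fix $\rho$ and a point $w$ at which $h,r,A,H$ are evaluated. For $u=w+s$ with $s=(s_x,s_\lambda,s_\nu)$, put

$$y=Hs_x+A^Ts_\lambda-s_\nu,\qquad \hat h=h+As_x,\qquad \hat r=r+y.$$

The linearized KKT residual and the quadratic model are

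$$\hat e(u)=\|\hat h\|+\|\hat r\|+\|\min(x+s_x,\nu+s_\nu)\|,\qquad q(u)=P(w)+\nabla P(w)^Ts+\tfrac12s^TQs,$$

where the symmetric matrix $Q$ is defined by

$$s^TQs=s_x^THs_x+2s_\lambda^TAs_x+\rho^2\|As_x\|^2+\rho^{-1}\big(\|y\|^2+2s_x^Ts_\nu\big). \tag{5.1}$$

As in [31], we omit terms of the Hessian of $P$ that vanish on $S$, including all third derivatives.

The gradient $\nabla q(u)$ is given by (4.1) at $u$, with $A,H$ frozen at $w$ and $h,r$ replaced by $\hat h,\hat r$. By A1, for $w$ and $u$ in a bounded set,

$$\|\nabla P(u)-\nabla q(u)\|+|e(u)-\hat e(u)|\le C\big(e(w)+\|s\|\big)\|s\|. \tag{5.2}$$

We write $\pi_q(u)=\|u-\operatorname{Proj}(u-\nabla q(u))\|$.

The algorithm combines Cauchy steps with a refinement, as in [20, 31]. Its parameter test is of the kind used by Glad and Polak [14], and its radius shrinks with the residual, as in [9]. The model may be nonconvex and may have no nearby stationary point. We therefore use a counter $K_k$, which learns the accuracy that the model can deliver.

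**Trust-Region Newton Algorithm**

Choose $\eta\in(0,1)$, $\mu\in(0,\frac12]$, $0<\Delta_0\le\Delta_{\max}$, $\rho_0\ge1$, $K_0\ge1$, and $w^0\in\Omega_{\rho_0}$. Quantities that are not updated keep their values. For $k=0,1,\dots$:

1. **Major Step Test.** If $e_k:=e(w^k)=0$, STOP.

2. **Parameter Test.** If (4.2) fails at $(\rho_k,w^k)$, set $\rho_{k+1}=2\rho_k$ and go to the next $k$.

3. **Minor Iterations.** Form the model at $w^k$ with $\rho=\rho_k$. Set $w_0=u_0=w^k$ and
$$M_k=\min\{K_k,\,1+e_k^{-1/4}\},\qquad R_k=\min\{\Delta_k,\,M_ke_k\},\qquad J_k=\lceil M_k\log(2+1/e_k)\rceil.$$
For $j=1,\dots,J_k$:

   3.1. *Cauchy Search.* Take the first $t\in\{1,\frac12,\frac14,\dots\}$ for which $v=\operatorname{Proj}(u_{j-1}-t\nabla q(u_{j-1}))-u_{j-1}$ satisfies $t\,v^TQv\le\|v\|^2$. Set $w_j=u_{j-1}+\theta v$, with the largest $\theta\in[0,1]$ such that $\|w_j-w^k\|\le R_k$. If $\theta<1$, GO TO 4.

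   3.2. *Minor Step Test.* If
   $$2\rho^4\pi_q(w_j)\le\hat e(w_j)+M_k^3e_k^2, \tag{5.3}$$
   declare iteration $k$ *resolved* and GO TO 4.

   3.3. *Refinement.* Choose any $u_j\in\Omega_\rho$ with
   $$\|u_j-w^k\|\le R_k,\qquad q(u_j)\le q(w_j)-\mu\|u_j-w_j\|^2. \tag{5.4}$$

4. **Update Step.** Let $w_N$ be the last Cauchy point. If $P(w^k)-P(w_N)\ge\eta\,(q(w^k)-q(w_N))$, accept $w^{k+1}=w_N$ and choose $\Delta_{k+1}\in[\Delta_k,\Delta_{\max}]$. Otherwise set $\Delta_{k+1}=\Delta_k/2$. If the iteration is not resolved, set $K_{k+1}=2K_k$.

The Cauchy search ends with $t\ge\min\{1,1/(2\|Q\|)\}$. Standard properties of the projection give $\nabla q(u_{j-1})^Tv\le-\|v\|^2/t$ and $t\,\pi_q(u_{j-1})\le\|v\|\le\pi_q(u_{j-1})$. Hence

$$q(u_{j-1})-q(w_j)\ge\tfrac12\theta\|v\|^2. \tag{5.5}$$

Define $\ell_j=\|u_{j-1}-w_{j-1}\|+\|w_j-u_{j-1}\|$. From (5.4) and (5.5),

$$q(w_{j-1})-q(w_j)\ge\tfrac\mu2\ell_j^2. \tag{5.6}$$

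We first establish global convergence.

**THEOREM 5.1.** *Suppose that the algorithm does not stop and that $\{x^k\}$ is bounded. Let $X^*$ be the set of limit points of $\{x^k\}$ that are stationary for (2.1).*

*(i) If $\{\rho_k\}$ is bounded, then $\{w^k\}$ is bounded and $e_k\to0$. In particular, every limit point is a KKT point.*

*(ii) If $\{\rho_k\}$ is unbounded, then $X^*$ contains an infeasible point or an approximate KKT point that is not regular.*

*(iii) The sequence $\{\rho_k\}$ is bounded in each of the following cases:*

- *every point of $X^*$ is regular;*
- *$\{\lambda^k\}$ is bounded and, at every $x^*\in X^*$, the set $\Lambda(x^*)$ is nonempty, the constraints are tame, and SOSC holds for every multiplier;*
- *$\{w^k\}$ converges to a KKT point at which SOSC holds and the constraints are tame.*

*Proof:* (i) Eventually $\rho$ is constant, (4.2) holds at every iterate, and $P(w^k)$ is nonincreasing. The sequences $x^k$ and $\lambda^k$ are bounded. By (3.2), so are $r(w^k)$ and $\nu^k$.

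Write $\pi_k=\pi_\rho(w^k)$. Property 2 gives $R_k\ge\min\{\Delta_k,c\pi_k\}$. From (5.5) with $j=1$,

$$q(w^k)-q(w_N)\ge\tfrac12\|v\|\min\{\|v\|,R_k\}\ge c\,\pi_k\min\{\pi_k,\Delta_k\}.$$

Also $|P(w_N)-q(w_N)|\le C\Delta_k^2$. So the step is accepted whenever $\Delta_k/\pi_k$ is below a fixed positive constant.

Suppose that $\pi_k\ge\epsilon>0$ for all large $k$. Then $\Delta_k$ stays away from zero, and infinitely many steps decrease $P$ by a fixed amount. This is impossible, so $\liminf\pi_k=0$.

The decreases of $P$ tend to zero. Thus, for large $k$, an accepted step with $\pi_k\ge\epsilon$ decreases $P$ by at least $c\epsilon\|w^{k+1}-w^k\|$, and such steps have finite total length. As $\pi_\rho$ is Lipschitz on bounded sets, $\pi_k$ can pass from above $2\epsilon$ to below $\epsilon$ only finitely often. Hence $\pi_k\to0$, and (4.2) gives $e_k\to0$.

(ii), (iii) If $\rho_k\to\infty$, the iterations at which $\rho$ is doubled contain a spurious sequence, whose limit lies in $X^*$. Theorem 4.3(a) and Corollary 4.4(a) give (ii) and the first case of (iii). The second case follows from Theorem 4.3(c,d), after passing to a subsequence. The third follows from Theorem 4.3(d). □

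The next lemma is the core of the rate analysis. Its last part adapts the argument of Luo and Tseng [21] to the minor iterations. The values of $q$ and $P$ can differ by order $e_k^3$, which is too much to detect a residual of order $e_k^2$. We therefore compare their *increments* along the minor iterates.

**LEMMA 5.2.** *Fix $\rho$ and a bounded subset of $\Omega_\rho$. Consider an iteration with $\rho_k=\rho$ that reaches Step 3, with $w^k$ in this subset and $e_k$ small enough. The following statements hold with constants independent of $K_k$.*

*(a) The step is accepted, and $\|w^{k+1}-w^k\|\le M_ke_k\le2e_k^{3/4}$.*

*(b) If the iteration is resolved and (4.2) holds at $w^{k+1}$, then $e_{k+1}\le CM_k^3e_k^2$.*

*(c) Let EB hold at $w^*\in S$, and let $\underline\Delta>0$. There are a number $\bar M\ge1$ and a neighborhood of $w^*$ such that the iteration is resolved whenever $w^k$ lies in this neighborhood, $\Delta_k\ge\underline\Delta$, $M_k\ge\bar M$, and $P(w^{k+1})\ge f(x^*)$.*

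*Proof:* Write $M=M_k$ and $s=w_N-w^k$, and assume $e_k<1$.

(a) By (5.6) and the Cauchy–Schwarz inequality, $q(w^k)-q(w_N)\ge\mu\|s\|^2/(2J_k)$. By (5.2),

$$|P(w_N)-q(w_N)|\le CMe_k\|s\|^2\le CMe_kJ_k\,\big(q(w^k)-q(w_N)\big).$$

Since $M\le2e_k^{-1/4}$, we have $Me_kJ_k=O(e_k^{1/2}\log(2+1/e_k))$. So the step is accepted when $e_k$ is small. The bound on its length follows from the definition of $R_k$.

(b) Throughout the trust region, the left side of (5.2) is at most $CM^2e_k^2$. By (a), $e_{k+1}<1$. Thus (4.2) and (5.3) give

$$e_{k+1}\le\rho^4\pi_q(w_N)+CM^2e_k^2\le\tfrac12\hat e(w_N)+CM^3e_k^2\le\tfrac12e_{k+1}+CM^3e_k^2.$$

(c) In a small neighborhood of $w^*$ we have $R_k=Me_k$. Integrating (5.2) between consecutive Cauchy points and using (5.6), we obtain for $1\le j\le N$

$$P(w_{j-1})-P(w_j)\ \ge\ \tfrac\mu2\ell_j^2-CM^2e_k^2\,\ell_j\ \ge\ \tfrac\mu4\ell_j^2-C_1M^4e_k^4, \tag{5.7}$$

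with a fixed constant $C_1$. Put $E_j=P(w_j)-f(x^*)+C_1M^4e_k^4$.

Suppose that the iteration is not resolved. Call $j$ *full* if its Cauchy search has $\theta=1$. Every $j<N$ is full, and (5.3) fails for every full $j$.

For a full $j$, the vector $\zeta=-\nabla q(u_{j-1})-v/t$ is normal to $\Omega_\rho$ at $w_j$. Therefore

$$\pi_q(w_j)\le\|\nabla q(w_j)+\zeta\|=\|Qv-v/t\|\le C\ell_j.$$

The failure of (5.3) now gives

$$\hat e(w_j)+M^3e_k^2\le C\ell_j. \tag{5.8}$$

In particular $M^2e_k^2\le C\ell_j/M$. For large $M$, the first inequality of (5.7) then yields

$$E_{j-1}-E_j\ge\tfrac\mu4\ell_j^2\quad\text{for full }j. \tag{5.9}$$

By (5.2) and (5.8), we also have $e(w_j)+\|\nabla P(w_j)+\zeta\|\le C\ell_j$. By EB and Lemma 4.6, there is $\bar w\in S$ with $\|\bar w-w_j\|\le C\ell_j$ and $P(\bar w)=f(x^*)$.

The $x$- and $\nu$-parts of $\zeta^T(\bar w-w_j)$ are nonpositive. The $\lambda$-part is $O(\ell_j^2)$, because $\nabla_\lambda P(w_j)=O(e(w_j))$ and hence $\zeta_\lambda=O(\ell_j)$. Consequently,

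$$P(w_j)-f(x^*)\le\nabla P(w_j)^T(w_j-\bar w)+C\ell_j^2\le\zeta^T(\bar w-w_j)+C\ell_j^2\le C\ell_j^2.$$

Together with (5.8), this gives

$$E_j\le C\ell_j^2\quad\text{for full }j. \tag{5.10}$$

By (a) and the hypothesis, $P(w_N)\ge f(x^*)$. So (5.7) gives $E_{N-1}\ge\frac\mu4\ell_N^2$. With (5.9) we conclude that $E_{j-1}\ge\frac\mu4\ell_j^2$ for all $j\le N$.

By (5.9) and (5.10), there is $\gamma\in(0,1)$, independent of $M$, such that $E_j\le\gamma^2E_{j-1}$ for $1\le j<N$. Moreover, $\ell_1\le\pi_\rho(w^k)\le Ce_k$, and so $E_1\le Ce_k^2$ if $N\ge2$. It follows that

$$\ell_j\le C\gamma^je_k,\qquad 1\le j\le N.$$

For large $M$ this gives $\|s\|\le Ce_k<R_k$. The last Cauchy step therefore does not reach the boundary of the trust region, so $N$ is full and $N=J_k$. If also $M\log(1/\gamma)\ge1$, then $\gamma^{J_k}\le e_k$. Now (5.8) with $j=N$ gives $M^3e_k^2\le Ce_k^2$, which is false for large $M$. □

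We can now prove the main result.

**THEOREM 5.3.** *Assume A1.*

*(i) Suppose that the algorithm does not stop, that $\{x^k\}$ and $\{\rho_k\}$ are bounded, and that EB holds at some limit point $w^*$ of $\{w^k\}$. Then $w^k\to w^*$ Q-quadratically, $e_{k+1}=O(e_k^2)$, and all but finitely many steps are accepted. As $\epsilon\to0$, a point with $e_k\le\epsilon$ is reached after $O(\log\log(1/\epsilon))$ major iterations and $O(\log(1/\epsilon))$ minor iterations in total.*

*(ii) Let SOSC hold at $w^*\in S$. There is $\bar\rho$ such that, for every $\rho_0\ge\bar\rho$ and $\Delta_0\in(0,\Delta_{\max}]$, the following holds for all $w^0\in\Omega$ close enough to $w^*$. The penalty parameter never changes. The algorithm either stops at a KKT point with primal part $x^*$, or converges to such a point with the rates in (i).*

*Proof:* In case (i), Theorem 5.1 gives $e_k\to0$. By Lemma 5.2(a), all late steps are accepted, so $\Delta_k\ge\underline\Delta$ for some $\underline\Delta>0$. Eventually (4.2) holds at all iterates, and $P(w^k)$ decreases to $P(w^*)=f(x^*)$. We start the argument at a large index $k_0$ for which $w^{k_0}$ is close to $w^*$.

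In case (ii), EB holds by F1. Choose $\bar\rho>\|\lambda^*\|_\infty^4$ large enough for Corollary 4.4(b) and Theorem 4.5. Then (4.2) and $P\ge f(x^*)$ hold at all points of $\Omega$ near $w^*$. We take $k_0=0$ and $\underline\Delta=\Delta_0$. By Lemma 5.2(a), $\Delta_k$ does not decrease while the iterates stay near $w^*$.

In both cases, fix a ball $U$ around $w^*$ so small that Lemma 5.2 applies on it and $e\le\bar M^{-4}$ there. Consider an iteration $k\ge k_0$ with $w^{k_0},\dots,w^{k+1}\in U$.

- If it is resolved, Lemma 5.2(b) gives $e_{k+1}\le Ce_k^{5/4}\le e_k/2$, provided $U$ is small.
- If it is not resolved, Lemma 5.2(c) gives $M_k<\bar M$, and hence $K_k=M_k<\bar M$. Since $K_k$ is then doubled, there are at most $1+\log_2\bar M$ such iterations. Each satisfies $e_{k+1}\le(1+C\bar M)e_k$.

Thus, as long as the iterates stay in $U$, we have $e_k\le C2^{-(k-k_0)}e_{k_0}$. By Lemma 5.2(a), the steps taken from these iterates have total length at most

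$$2\sum_ke_k^{3/4}\le Ce_{k_0}^{3/4}.$$

If $w^{k_0}$ is close enough to $w^*$, induction shows that the iterates never leave $U$. They stop at, or converge to, a point $w^\infty\in S$. In case (i), $w^\infty=w^*$. In case (ii), its primal part is $x^*$ by (2.3).

In an infinite run, all late iterations are resolved and $K_k$ equals a constant $K$. Lemma 5.2(b) gives $e_{k+1}\le Ce_k^2$. Since $e$ is locally Lipschitz,

$$\|w^{k+1}-w^\infty\|\le K\sum_{i>k}e_i\le2Ke_{k+1}\le Ce_k^2\le C\|w^k-w^\infty\|^2.$$

Finally, $\log(1/e_k)$ eventually grows at least geometrically, and $J_k=O(\log(1/e_k))$. Summing over the iterations with $e_k>\epsilon$ gives both iteration counts. □

Theorem 5.1(iii) supplies the boundedness of $\{\rho_k\}$ required in (i). Part (i) does not require the final value of $\rho$ to exceed any threshold.

The theorem also covers the fixed-parameter setting of [31, Theorem 5.3]. Let SOSC hold at $w^*$, omit Step 2, and fix $\rho\ge\bar\rho$. If $w^k\to w^*$, then (4.2) holds for large $k$ by Corollary 4.4(b). Part (i) applies to the tail of the run, so the rate is Q-quadratic without LICQ or SC.

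## 6. Summary of Algorithm and Scalability

**6.1. Derivatives.** With $y=Hs_x+A^Ts_\lambda-s_\nu$, formula (5.1) gives

$$Qs=\begin{bmatrix}y+(1+\rho^{-1})s_\nu+\rho^{-1}Hy+\rho^2A^TAs_x\\ As_x+\rho^{-1}Ay\\ \rho^{-1}(s_x-y)\end{bmatrix}.$$

A product with $Q$ therefore costs two products with each of $H$, $A$, and $A^T$. Projections are componentwise.

**6.2. Step Computation.** A natural refinement is Steihaug's preconditioned conjugate gradient method [26] on the free variables, followed by a projected search that enforces (5.4). Directions of negative curvature are allowed, and $u_j=w_j$ is always admissible. If each refinement uses a bounded number of products, then under the hypotheses of Theorem 5.3 accuracy $\epsilon$ costs $O(\log(1/\epsilon))$ matrix-vector products. The problem functions are evaluated at only $O(\log\log(1/\epsilon))$ points. The constants depend on the problem and on the run, in particular on the final value of $\rho$.

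**6.3. Warm-Start and Early Termination.** Theorem 5.3(ii) justifies warm starts near points where SC or LICQ fails, such as points where the active set of a parametric problem changes. Each Cauchy search can change many bounds at once. Once $K_k$ has settled, (5.7) shows that every minor iteration decreases the true penalty function by at least $\frac\mu4\ell_j^2$, up to an error $O(e_k^4)$.

## 7. Examples

**7.1. An Error Bound that Fails on a Branch.** Minimize $\frac12x_1^2+x_1(x_2-1)^2$ over $x\ge0$, and take $x^*=(0,1)$ and $\nu^*=0$. The nearby KKT points are given by $x_1=0$ and $\nu=((x_2-1)^2,0)$. Since $\min(x_1,\nu_1)\ge x_1-\|r\|$, we have $x_1\le e$, and EB follows. RCRCQ holds trivially, so Theorems 5.1 and 5.3(i) apply.

The branch $\nu=0$, however, contains only the solution $x^*$, and its residual at $x=(0,1+t)$ is $t^2$. Thus the piecewise error bound used in [11] fails at this point. So do SOSC and SC.

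**7.2. The Role of Tameness.** Tameness cannot be dropped from the last claim of Corollary 4.4(b). Following an example of Robinson [25], let $n=m=1$, $\xi=x-1$, $f=\xi^2/2$, and $h=\xi^6\sin(1/\xi)$. Then A1 holds, and SOSC holds at $w^*=(1,0,0)$.

By (4.1), a point $(1+\xi,0,0)$ with $\xi>0$ is stationary for (3.3) if

$$\rho=-\xi h'/h\qquad\text{and}\qquad \rho^2h'^2-\rho-1=0.$$

Take a small positive zero of $h$ in the variable $\xi$, and the nearest critical point of $h$ to its left. As $\xi$ runs from that critical point to the zero, the first equation defines a positive $\rho$ that goes from $0$ to $+\infty$. The left side of the second equation goes from $-1$ to $+\infty$, so it has a root, at which $\rho>1/|h'|$. Hence there are stationary points of (3.3) that are not KKT points and that converge to $w^*$ along a sequence $\rho\to\infty$.

## 8. Conclusions and Future Work

Keeping the bound multipliers as variables gives a smooth penalty function that is locally exact under SOSC alone. For a large enough parameter, a matrix-free trust-region method for this function converges locally Q-quadratically under the same assumption. With automatic parameter adjustment, the same rate holds whenever the primal iterates and the parameter stay bounded and one limit point satisfies the KKT error bound.

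The global results assume bounded primal iterates, and they concern KKT points, which need not be minimizers. We report no numerical experiments. The powers of $\rho$ and $M_k$ were chosen to keep the proofs short. Their practical scaling, the choice of preconditioners, and tracking estimates for parametric problems remain to be studied.

## References

[1] R. Andreani, A. Friedlander, and J. M. Martínez. Solution of finite-dimensional variational inequalities using smooth optimization with simple bounds. *J. Optim. Theory Appl.*, 94:635–657, 1997.

[2] R. Andreani, G. Haeser, M. L. Schuverdt, and P. J. S. Silva. A relaxed constant positive linear dependence constraint qualification and applications. *Math. Program.*, 135:255–273, 2012.

[3] D. P. Bertsekas. *Constrained Optimization and Lagrange Multiplier Methods*. Academic Press, 1982.

[4] G. Di Pillo and L. Grippo. A new class of augmented Lagrangians in nonlinear programming. *SIAM J. Control Optim.*, 17:618–628, 1979.

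[5] G. Di Pillo, G. Liuzzi, S. Lucidi, and L. Palagi. A truncated Newton method in an augmented Lagrangian framework for nonlinear programming. *Comput. Optim. Appl.*, 45:311–352, 2010.

[6] G. Di Pillo and S. Lucidi. An augmented Lagrangian function with improved exactness properties. *SIAM J. Optim.*, 12:376–406, 2001.

[7] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84:497–540, 1996.

[8] R. Estrin, M. P. Friedlander, D. Orban, and M. A. Saunders. Implementing a smooth exact penalty function for general constrained nonlinear optimization. *SIAM J. Sci. Comput.*, 42, 2020. arXiv:1912.02093.

[9] J. Fan. Convergence rate of the trust region method for nonlinear equations under local error bound condition. *Comput. Optim. Appl.*, 34:215–227, 2006.

[10] D. Fernández and M. Solodov. Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. *Math. Program.*, 125:47–73, 2010.

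[11] A. Fischer, M. Herrich, A. F. Izmailov, and M. V. Solodov. Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions. *Comput. Optim. Appl.*, 63:425–459, 2016.

[12] M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Math. Program.*, 53:99–110, 1992.

[13] P. E. Gill, V. Kungurtsev, and D. P. Robinson. A stabilized SQP method: superlinear convergence. *Math. Program.*, 163:369–410, 2017.

[14] T. Glad and E. Polak. A multiplier method with automatic limitation of penalty growth. *Math. Program.*, 17:140–155, 1979.

[15] W. W. Hager. Stabilized sequential quadratic programming. *Comput. Optim. Appl.*, 12:253–273, 1999.

[16] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[17] A. F. Izmailov and M. V. Solodov. Stabilized SQP revisited. *Math. Program.*, 133:93–120, 2012.

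[18] A. F. Izmailov, M. V. Solodov, and E. I. Uskov. Combining stabilized SQP with the augmented Lagrangian algorithm. *Comput. Optim. Appl.*, 62:405–429, 2015.

[19] A. F. Izmailov, M. V. Solodov, and E. I. Uskov. Globalizing stabilized sequential quadratic programming method by smooth primal-dual exact penalty function. *J. Optim. Theory Appl.*, 169:148–178, 2016.

[20] C.-J. Lin and J. J. Moré. Newton's method for large bound-constrained optimization problems. *SIAM J. Optim.*, 9:1100–1127, 1999.

[21] Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.*, 46:157–178, 1993.

[22] L. Minchenko and S. Stakhovski. On relaxed constant rank regularity condition in mathematical programming. *Optimization*, 60:429–440, 2011.

[23] Q. Rebjock and N. Boumal. Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices. arXiv:2311.07404.

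[24] S. M. Robinson. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM J. Numer. Anal.*, 13:497–513, 1976.

[25] S. M. Robinson. Generalized equations and their solutions, Part II: Applications to nonlinear programming. *Math. Program. Study*, 19:200–221, 1982.

[26] T. Steihaug. The conjugate gradient method and trust regions in large scale optimization. *SIAM J. Numer. Anal.*, 20:626–637, 1983.

[27] S. J. Wright. Superlinear convergence of a stabilized SQP method to a degenerate solution. *Comput. Optim. Appl.*, 11:253–275, 1998.

[28] S. J. Wright. An algorithm for degenerate nonlinear programming with rapid local convergence. *SIAM J. Optim.*, 15:673–696, 2005.

[29] Y. Wu, Y. Wang, and Y. Hu. On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313, 2026.

[30] N. Xiao, T. Tang, S. Wang, and K.-C. Toh. An exact penalty approach for equality constrained optimization over a convex set. arXiv:2505.02495, 2025.

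[31] V. M. Zavala and M. Anitescu. Scalable nonlinear programming via exact differentiable penalty functions and trust-region Newton methods. *SIAM J. Optim.*, 24:528–558, 2014. Statements are cited from Preprint ANL/MCS-P3014-0712.
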